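# The induction theorem beyond summability: sharp thresholds for nonlinear regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a residual $\tau$ in the equation $f(x)=y$ can always be reduced to $\theta\tau$ by a step of length $m(\tau)$. The induction theorem converts this property into metric regularity, provided that $\int_0^1m(t)\,dt/t<\infty$. We determine when this condition is needed for mappings $f:\mathbb R^n\to\mathbb R^n$, $n\ge2$. Apart from a mild restriction on $m$, it is necessary even for $C^\infty$ mappings of the plane. It ceases to be necessary when the equation has no solutions on the boundary of the domain. The exact condition is then $\liminf m(\tau)|\ln\tau|=0$ for $C^k$ mappings $(2\le k<\infty)$, $\liminf m(\tau)|\ln\tau|<\infty$ for $C^\infty$ mappings, and $\liminf m(\tau)\ln|\ln\tau|=0$ for Gevrey mappings. In each case we obtain a regularity modulus by cutting off the possibly divergent series of step lengths. An application to variational inequalities is included.

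## 1. Introduction

A classical way to prove an open mapping theorem is to solve an equation approximately and repeat the operation on the remaining error. The argument was used by Graves [7] and given a metric form by Dmitruk, Milyutin and Osmolovskii [4]. Nonlinear versions are due to Pták [12], Khanh [10], and Borwein and Zhuang [1]. See Ioffe [8] for nonlinear regularity in general and Cibulka [3] for recent work on approximate regularity with a linear rate.

Khanh, Kruger and Thao [11] derived a family of criteria of this kind from the *induction theorem*, keeping the parameters of the iteration explicit. We consider their basic case, in which each step multiplies the residual by a fixed $\theta\in(0,1)$.

A *gauge* is a continuous concave nondecreasing function $m:\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$. A continuous mapping $f:\mathbb R^n\to\mathbb R^n$ is *approximately open* on an open set $W$ with gauge $m$ if, for some $\tau_0>0$,

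$$
d\big(y,f(B(x,m(\tau)))\big)<\theta\tau\quad\text{whenever } x\in W,\ |y-f(x)|<\tau<\tau_0. \tag{1.1}
$$

We call $f$ *regular* at $\bar x$ if there is a nondecreasing function $\mu$, with $\mu(t)\to0$ as $t\downarrow0$, such that

$$
d(x,f^{-1}(y))\le\mu(|y-f(x)|)\quad\text{for all }(x,y)\text{ near }(\bar x,f(\bar x)).
$$

Such a mapping is *open at* $\bar x$: it takes neighbourhoods of $\bar x$ to neighbourhoods of $f(\bar x)$.

By [11, Corollary 2.7 and Theorem 4.7(iii)], condition (1.1) implies regularity with modulus

$$
\mu(\tau)=\sum_{j=0}^\infty m(\theta^j\tau), \tag{1.2}
$$

provided that the series converges, that is,

$$
\int_0^1\frac{m(t)}t\,dt<\infty. \tag{1.3}
$$

Function (1.2) is the smallest modulus the scheme can deliver [11, Remark 2.8]. However, the iteration keeps $y$ fixed, whereas (1.1) is available for all right-hand sides. *Is condition (1.3) required by the conclusion, or only by the proof?* To our knowledge, this question has not been addressed. The answer has two parts.

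1) In general, (1.3) is required. If it fails and $m(\tau)\ge c|\ln\tau|^{-2}$ near $0$, then some $C^\infty$ mapping of the plane satisfies (1.1) without being open.

2) The answer changes under the usual assumption of degree theory:

$$
W\text{ is bounded},\qquad \bar x\in W,\qquad f(\bar x)\notin f(\operatorname{bd}W). \tag{1.4}
$$

This holds, for instance, if $W$ is bounded and contains the solution set $f^{-1}(f(\bar x))$. The solutions need not be isolated. We show that only an initial part of the series (1.2) then matters, and that its length is governed by the smoothness of $f$:

| Class of mappings | Bound for the modulus | Regularity holds throughout the class if and only if |
|---|---|---|
| $C^k$ $(2\le k<\infty)$, or piecewise $C^2$ | $O(m(\tau)\lvert\ln\tau\rvert)$ | $\liminf_{\tau\downarrow0}m(\tau)\lvert\ln\tau\rvert=0$ |
| $C^\infty$ | $o(m(\tau)\lvert\ln\tau\rvert)$ | $\liminf_{\tau\downarrow0}m(\tau)\lvert\ln\tau\rvert<\infty$ |
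| Gevrey | $O(m(\tau)\ln\lvert\ln\tau\rvert)$ | $\liminf_{\tau\downarrow0}m(\tau)\ln\lvert\ln\tau\rvert=0$ |

For real analytic mappings, a standard argument shows that every gauge suffices.

The proof of the positive statements does not construct a convergent sequence. It runs finitely many steps from several starting points towards an auxiliary right-hand side, and then counts solutions.

Several ingredients have precedents. The local injectivity argument in Lemma 3.1 adapts one for differentiable open mappings due to Church [2]. The use of polynomial approximation in Lemma 3.2 follows the method of Yomdin [15]. The closest geometric work is that of Johnson, Lindenstrauss, Preiss and Schechtman [9]. They showed that uniform quotient mappings of the plane have finite fibres if their modulus of continuity is $o(\sqrt r)$, and can otherwise collapse a segment. Our comparison of multiplicity with volume and our first example are in the spirit of that paper. In [2, 9], however, openness is an assumption.

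Section 2 records what the iteration itself gives. Section 3 contains the regularity estimates, and Section 4 the examples proving their sharpness. Variational inequalities are treated in Section 5, and Section 6 lists some remaining questions.

Throughout, $n\ge2$, norms are Euclidean, $B(x,r)$ is an open ball, and $d$ denotes distance. The positive constants $c,C$ may change from line to line. They depend on the fixed data, but not on $\tau$, the variable points or the running indices. We write $a\asymp b$ if $cb\le a\le Cb$. We often use the fact that $m(t)/t$ is nonincreasing, so that $m(Ct)\le Cm(t)$ for $C\ge1$, and $t\le Cm(t)$ for $t\le1$.

A $C^\infty$ mapping is *Gevrey* if, for some order $s\ge1$, it satisfies bounds $|D^lf|\le C^{l+1}(l!)^s$ on every compact set. A continuous mapping is *piecewise $C^2$* if there are finitely many hyperplanes such that, on each component (*cell*) of the complement of their union, it agrees with a $C^2$ mapping defined on $\mathbb R^n$.

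## 2. Approximate openness

### 2.1. Basic estimates

For $0<\delta<\tau$, we consider the truncated series

$$
S(\tau,\delta):=\sum_{j\ge0:\ \theta^j\tau>\delta}m(\theta^j\tau)\le\Big(1+\frac{\ln(\tau/\delta)}{|\ln\theta|}\Big)m(\tau). \tag{2.1}
$$

**Lemma 2.1.** *Let $f$ be approximately open on $W$ with gauge $m$.*

(i) *If $0<\delta<\tau<\tau_0$, $|z-f(x)|<\tau$ and $B:=B(x,S(\tau,\delta))\subset W$, then $d(z,f(B))<\delta$.*

(ii) *If $G\subset W$ is bounded and open and $d(z,f(G))<d(z,f(\operatorname{bd}G))$, then $z\in f(G)$.*

*Proof.* (i) Starting from $x_0:=x$, use (1.1) to choose $x_{j+1}\in B(x_j,m(\theta^j\tau))$ with $|z-f(x_{j+1})|<\theta^{j+1}\tau$, for as long as $\theta^j\tau>\delta$. All these points lie in $B$, and the last one has residual less than $\delta$.

(ii) The minimum $a$ of $|z-f(\cdot)|$ over $\overline G$ is attained at some $x\in G$. Suppose that $a>0$. Take $\tau<\min\{a,\tau_0\}$ with $B(x,m(\tau))\subset G$, and let $y$ be the point of the segment $[f(x),z]$ at distance $\theta\tau$ from $f(x)$. By (1.1), $|y-f(x')|<\theta\tau$ for some $x'\in G$. Then $|z-f(x')|<a$, a contradiction. ∎

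### 2.2. Summable gauges

Part (i) of the next statement is the criterion from [11] quoted above. Part (ii) is a routine consequence.

**Proposition 2.2.** *Let $f$ be approximately open on $W$ with gauge $m$. Then $f$ is regular at every $\bar x\in W$ if either* (i) *condition (1.3) holds, or* (ii) *$f$ is real analytic.*

*Proof.* (i) For $(x,y)$ near $(\bar x,f(\bar x))$ and small $\tau>|y-f(x)|$, the iteration of Lemma 2.1(i) continues indefinitely. It converges to a solution within distance (1.2) of $x$.

(ii) Choose $r>0$ with $\overline B(\bar x,2r)\subset W$, and set

$$
m_0(\tau):=\sup\big\{d\big(x,\overline B(\bar x,2r)\cap f^{-1}(B(y,\theta\tau))\big)\ \big|\ |x-\bar x|\le r,\ |y-f(x)|<\tau\big\}.
$$

For small $\tau$ we have $m_0(\tau)\le m(\tau)$. Thus $m_0$ is a globally subanalytic function tending to $0$. It follows that $m_0(\tau)<\tau^\alpha$ near $0$ for some $\alpha\in(0,1)$; see [5]. Now apply (i) on $B(\bar x,r)$ with the gauge $\tau^\alpha$. ∎

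## 3. Regularity without summability

In this section, $f$ is piecewise $C^2$, and hence locally Lipschitz. It is approximately open on $W$ with gauge $m$, and (1.4) holds.

Put $\bar y:=f(\bar x)$ and fix a ball $V:=B(\bar y,2\varrho)$ whose closure misses $f(\operatorname{bd}W)$. Let $Z:=W\cap f^{-1}(V)$. Then $f:Z\to V$ is proper, and $Z$ lies at a distance $r_0>0$ from $\mathbb R^n\setminus W$.

### 3.1. Counting solutions

We use Federer's form of Sard's theorem [6, 3.4.3]: if $g:\mathbb R^p\to\mathbb R^n$ is $C^k$ and $0\le\nu<p$, then the image of $\{\operatorname{rank}Dg\le\nu\}$ has zero Hausdorff measure of dimension $\nu+(p-\nu)/k$.

**Lemma 3.1.** *There is an integer $N\ge1$ such that almost every $z\in V$ has at most $N$ preimages in $W$.*

*Proof.* Let $\Sigma$ be the closed set consisting of:

- the pairwise intersections of the hyperplanes;
- the points of each closed cell where the corresponding $C^2$ piece has rank at most $n-2$;
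- the points of each closed cell lying on one of the hyperplanes, where the restriction of the piece to that hyperplane has rank at most $n-2$.

Apply Federer's theorem with $\nu=n-2$ and $(p,k)=(n,2)$ or $(n-1,1)$. It shows that the compact set $E:=f(\Sigma\cap\overline W)$ satisfies $\mathcal H^{n-1}(E)=0$. The projection of $E$ onto any hyperplane is therefore null, so every segment has arbitrarily small translates missing $E$. Hence $V\setminus E$ is connected.

We claim that $f$ is injective near each $x_0\in W\setminus\Sigma$. Choose orthogonal coordinates $x=(\xi,t)$ and $f=(\hat f,f_n)$ in $\mathbb R^{n-1}\times\mathbb R$ such that $\partial_\xi\hat f$ is continuous near $x_0$ and invertible at $x_0$. If $x_0$ lies on one of the hyperplanes, take $\xi$ along it; the two adjacent pieces have the same tangential derivatives there.

The mapping $T(\xi,t):=(\hat f(\xi,t),t)$ is a bi-Lipschitz homeomorphism near $x_0$. On a product of an open ball and an open interval we have

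$$
f\circ T^{-1}(\eta,t)=(\eta,q(\eta,t)),
$$

where $q$ has some Lipschitz constant $L$.

If some $q(\eta_1,\cdot)$ is not injective, it has a local extremum $t_1$, say a maximum. Put $x_1:=T^{-1}(\eta_1,t_1)$ and $v:=f(x_1)$. For some ball $B(x_1,r)\subset W$,

$$
f(B(x_1,r))\subset\{z\mid z_n-v_n\le L|\hat z-\hat v|\}.
$$

For $s>0$, the point $v+se_n$ is at distance $\delta:=s/\sqrt{1+L^2}$ from the set on the right. By (2.1), $S(2s,\delta)\to0$ as $s\downarrow0$. This contradicts Lemma 2.1(i), and the claim follows.

By invariance of domain, $f:Z\setminus f^{-1}(E)\to V\setminus E$ is a local homeomorphism. It is proper and its target is connected, so its fibres have constant finite cardinality. ∎

### 3.2. Images of spheres

We next determine how far a typical point of a ball of radius $\tau$ stays from the image of a sphere. We use Wongkew's theorem [14]: if $Q\not\equiv0$ is a polynomial on $\mathbb R^n$ of degree at most $l$, then

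$$
\operatorname{vol}\{z\in B(y,\tau)\mid d(z,Q^{-1}(0))\le\delta\}\le C_n\sum_{j=1}^n(l\delta)^j\tau^{n-j}. \tag{3.1}
$$

**Lemma 3.2.** *For all sufficiently small $\tau$, all $y\in\mathbb R^n$ and all spheres $\Pi\subset\overline W$,*

$$
\operatorname{vol}\{z\in B(y,\tau)\mid d(z,f(\Pi))\le\delta(\tau)\}<\frac{\operatorname{vol}B(y,\tau)}{N+1} \tag{3.2}
$$

*with any of the following choices:*

(i) *$\delta(\tau)=c\tau^n$, for a suitable $c>0$;*

(ii) *$\delta(\tau)=\tau^{1+\varepsilon}$, for any fixed $\varepsilon>0$, if $f$ is $C^\infty$;*

(iii) *$\delta(\tau)=\tau|\ln\tau|^{-A}$, for a suitable $A>0$, if $f$ is Gevrey.*

*Proof.* Write $\delta=\delta(\tau)$. The sphere $\Pi$ is covered by $C\delta^{1-n}$ balls of radius $\delta$. Since $f$ is locally Lipschitz, the $\delta$-neighbourhood of $f(\Pi)$ has volume at most $C\delta$. This proves (i).

Suppose that $P$ is a polynomial mapping of degree at most $q$, where $q\ge1$, with $|f-P|\le\delta$ on $\overline W$. Polynomials of degree at most $l$ form a space of dimension at least $l^n/n!$. The restrictions to $\Pi$ of polynomials of degree at most $lq$ form a space of dimension at most $2(lq+1)^{n-1}$, because the equation of $\Pi$ eliminates $x_n^2$.

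Hence some $Q\not\equiv0$ of degree at most $Cq^{n-1}$ vanishes on $P(\Pi)$. The set in (3.2) lies within $2\delta$ of $Q^{-1}(0)$. By (3.1), it suffices to arrange that

$$
q^{n-1}\delta/\tau\to0\quad\text{as }\tau\downarrow0.
$$

If $f$ is $C^\infty$, Jackson's theorem allows $q\le C_k\delta^{-1/k}$ for every $k$. Taking $k$ large gives (ii).

Let $f$ be Gevrey of order $s$, and let $\overline W\subset[-R,R]^n$. The Fourier coefficients of $f(R\cos t_1,\dots,R\cos t_n)$ at frequencies $\alpha\in\mathbb Z^n$ are $O(\exp(-c|\alpha|^{1/s}))$. Truncating the corresponding Chebyshev expansion allows $q\le C|\ln\delta|^s$. This gives (iii) with $A=s(n-1)+1$. ∎

### 3.3. Regularity

The next theorem replaces the series (1.2) by a finite sum.

**Theorem 3.3.** *Let $\kappa:=\max\{2N,\operatorname{diam}W/r_0\}$, and let $\delta(\cdot)$ be one of the functions in Lemma 3.2. There is a $\tau_1>0$ such that*

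$$
d(x,f^{-1}(y))\le\kappa\,S(2\tau,\delta(\tau))
$$

*whenever*

$$
x\in W,\qquad y\in B(\bar y,\varrho),\qquad |y-f(x)|<\tau<\tau_1. \tag{3.3}
$$

*Proof.* Take $\tau_1\le\min\{\varrho,\tau_0/2\}$ such that (3.2) holds and $\delta(\tau)<\tau$ for $\tau<\tau_1$. Assume (3.3), and write $\delta:=\delta(\tau)$ and $S:=S(2\tau,\delta)$.

Let $G$ be the component of $W\cap f^{-1}(B(y,\tau))$ containing $x$. Since $G\subset Z$, we have $\overline G\subset W$. Therefore $|y-f(\cdot)|=\tau$ on $\operatorname{bd}G$, and Lemma 2.1(ii) gives $y\in f(G)$. If $S\ge r_0$, this already proves the estimate.

Let $S<r_0$. It suffices to show that $G\subset B(x,2NS)$. Otherwise the connected set $G$ contains points $x_0,\dots,x_N$ with $|x_j-x|=2jS$. The balls $B_j:=B(x_j,S)$ are pairwise disjoint, and their closures lie in $W$.

By (3.2) and Lemma 3.1, there is a $z\in B(y,\tau)$ which has at most $N$ preimages in $W$ and satisfies

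$$
d(z,f(\operatorname{bd}B_j))>\delta\qquad(j=0,\dots,N).
$$

Since $|z-f(x_j)|<2\tau$, Lemma 2.1(i) gives $d(z,f(B_j))<\delta$. By Lemma 2.1(ii), each of the $N+1$ balls contains a preimage of $z$, a contradiction. ∎

**Corollary 3.4.** *With a suitable $\tau_1$, the following estimates hold under (3.3).*

(i) *We have $d(x,f^{-1}(y))\le Cm(\tau)|\ln\tau|$. Hence $f$ is regular at $\bar x$ if $\liminf_{\tau\downarrow0}m(\tau)|\ln\tau|=0$.*

(ii) *If $f$ is $C^\infty$, then $d(x,f^{-1}(y))\le\varepsilon m(\tau)|\ln\tau|$ for any $\varepsilon>0$, with $\tau_1$ depending on $\varepsilon$. Hence $f$ is regular at $\bar x$ if $\liminf_{\tau\downarrow0}m(\tau)|\ln\tau|<\infty$.*

(iii) *If $f$ is Gevrey, then $d(x,f^{-1}(y))\le Cm(\tau)\ln|\ln\tau|$. Hence $f$ is regular at $\bar x$ if $\liminf_{\tau\downarrow0}m(\tau)\ln|\ln\tau|=0$.*

*Proof.* The estimates follow from Theorem 3.3 and (2.1), since $\kappa$ does not depend on the choice of $\delta(\cdot)$.

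Let $\mu(t)$ be the supremum of $d(x,f^{-1}(y))$ over $x\in W$ and $y\in B(\bar y,\varrho)$ with $|y-f(x)|\le t$. This function is nondecreasing, and each estimate bounds $\mu(t)$ for every $\tau\in(t,\tau_1)$. Thus $\mu(0+)$ does not exceed the lower limit of the corresponding bound. In case (ii), we then let $\varepsilon\downarrow0$. ∎

*Remark 3.5.* 1. Let $m(\tau)=(|\ln\tau|\ln|\ln\tau|)^{-1}$ near $0$. The series (1.2) diverges, while part (i) gives the modulus $C/\ln|\ln\tau|$.

2. Let $m(\tau)=|\ln\tau|^{-\beta}$ near $0$. The series converges only for $\beta>1$, and is then of order $|\ln\tau|^{1-\beta}$. Part (iii) gives the smaller modulus $C|\ln\tau|^{-\beta}\ln|\ln\tau|$, for every $\beta>0$. For power gauges there is no gain, since (1.2) is already comparable to $m$.

3. Suppose that $\theta\tau$ in (1.1) is replaced by $\tau^p$ with $p>1$. A bounded number of steps then reduces the residual from $2\tau$ to $c\tau^n$. The proof of Theorem 3.3 gives the modulus $Cm$ for every gauge $m$.

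## 4. Sharpness of the conditions

It suffices to construct examples in $\mathbb R^2=\mathbb C$ with gauge $Cm$ for some constant $C$. Taking the product with the identity of $\mathbb R^{n-2}$, and of $W$ with a ball, only increases $C$. Replacing $f(x)$ by $f(Cx)$ then restores the gauge $m$. Both operations preserve smoothness, properness, condition (1.4) and failure of openness.

Thus, given $p\in W$ and $|y-f(p)|<\tau$ with $\tau$ small, we have to find a point $p'$ such that

$$
|y-f(p')|<\theta\tau,\qquad |p'-p|\le Cm(\tau). \tag{4.1}
$$

### 4.1. Proper mappings

**Theorem 4.1.** *There is a proper mapping which is approximately open on a set $W$ with gauge $m$, satisfies (1.4), and is not open at $\bar x$, in each of the following classes:*

(i) *$C^k$, for any given finite $k$, if $\liminf_{\tau\downarrow0}m(\tau)|\ln\tau|>0$;*

(ii) *$C^\infty$, if $m(\tau)|\ln\tau|\to\infty$ as $\tau\downarrow0$;*

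(iii) *Gevrey, if $\liminf_{\tau\downarrow0}m(\tau)\ln|\ln\tau|>0$.*

*Proof.* The mapping will collapse a segment and twist the ellipses surrounding it.

**Step 1. Construction.** We choose nondecreasing positive integers $\nu_j\to\infty$ such that, for all $j\ge j_0$,

$$
\nu_{j+1}\le\nu_j+1,\qquad\nu_j\le j,\qquad1/\nu_j\le Cm(8^{-j}). \tag{4.2}
$$

In case (i), take $\nu_j=\lfloor j/(k+1)\rfloor$. In case (iii), take $\nu_j=\lfloor\log_2j\rfloor$. In case (ii), $1/m(8^{-j})=o(j)$; rounding up the least concave majorant of this sequence gives (4.2) with $\nu_j=o(j)$. In all cases, $m(\tau)\ge c/|\ln\tau|$ near $0$.

Let $\beta\ge0$ be Gevrey of order $2$ and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\beta(t-j)=1$. For $r>0$, set

$$
h_j(r):=\frac{10}{\nu_j}\sum_{l=j+1}^{j+\nu_j}\big(1-\cos(2\pi2^lr)\big),\qquad h(r):=\sum_{j\ge j_0}\beta(-\log_2r-j)\,h_j(r).
$$

By (4.2), $|h_{j+1}-h_j|\le C/\nu_j$. Hence, for large $j$,

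$$
|h(r)-h_j(r)|\le C/\nu_j,\qquad|h'(r)|\le Cr^{-2}\qquad(2^{-j-2}\le r\le2^{-j+1}). \tag{4.3}
$$

Put $\rho(r):=1/\ln(1+1/r)$, $\rho(0):=0$ and $I:=[-1,1]$. The formula

$$
\Psi(re^{i\alpha}):=\cosh\big(\rho(r)+i(\alpha+h(r))\big)
$$

defines a diffeomorphism of $\mathbb C\setminus\{0\}$ onto $\mathbb C\setminus I$. Let $f:=\Psi^{-1}$ off $I$ and $f:=0$ on $I$. Then $f$ is continuous and proper. Condition (1.4) holds with $\bar x=0$ and $W:=\{|f|<r_*\}$, where $r_*>0$ will be small.

As $t\downarrow1$, the nonzero values $f(t)$ tend to $0$. Since $f$ is injective off $I$, none of them belongs to $f(B(0,1/2))$. Thus $f$ is not open at $0$.

**Step 2. Smoothness.** Off $I$, we have

$$
f(\cosh(a+i\varphi))=re^{i(\varphi-h(r))},\qquad r=(e^{1/a}-1)^{-1}.
$$

Let $2^{-j-1}<|f(p)|\le2^{-j}$ with $j$ large. At $p$ we have $a\asymp1/j$ and $d(p,I)\ge\cosh a-1\ge cj^{-2}$. As functions of two real variables, $a$ and a branch of $\varphi$ therefore have uniformly bounded holomorphic extensions to a complex ball of radius $cj^{-2}$ about $p$.

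By Cauchy's estimates, $1/a$ varies by a small constant on a complex ball of radius $cj^{-4}$. Thus $R:=2^jr$ is holomorphic and uniformly bounded there.

For $R\in[1/4,2]$, the $l$th derivative of $R\mapsto h(2^{-j}R)$ is at most $C^{l+1}(l!)^22^{l\nu_j}$. After magnifying the variable by $j^42^{\nu_j}$, we can apply the stability of Gevrey bounds under composition. This yields

$$
|D^lf(p)|\le C^{l+1}(l!)^2\,(j^42^{\nu_j})^l\,2^{-j}\qquad(l\ge0).
$$

As $j\to\infty$, the right-hand side tends to $0$ for $l\le k$ in case (i), and for all $l$ in the other cases. So $f$ is $C^k$, respectively $C^\infty$, with the corresponding derivatives vanishing on $I$. In case (iii), $2^{\nu_j}\le j$ and $j^{5l}2^{-j}\le C^l(l!)^5$, so $f$ is Gevrey of order $7$.

**Step 3. Approximate openness.** Let $p\in W$ and $|y-f(p)|<\tau$. Put $r:=|f(p)|$ and write $p=\cosh(\rho(r)+i\varphi)$. If $r>0$, define $j$ by $2^{-j-1}<r\le2^{-j}$. We prove (4.1) in three cases, assuming that $r_*$ and $\tau$ are small.

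*Case 1: $\tau\le r^3$.* Take $p':=\Psi(y)$. By (4.3),

$$
|p'-p|\le C\tau r^{-2}\le C\tau^{1/3}\le Cm(\tau).
$$

*Case 2: $r>0$ and $r^3<\tau<2^{-j-\nu_j/2}$.* Choose an integer $q$ with $\theta\tau/2\le2^{-q}<\theta\tau$, and then $r'\in r+2^{-q}\mathbb Z$ with $|r'-|y||\le2^{-q}$. Put $y':=r'y/|y|$. Then $|y'-y|<\theta\tau$ and $|r'-r|<2\tau\le r/2$.

The terms of $h_j$ with $l\ge q$ agree at $r$ and $r'$. The remaining terms change $h_j$ by at most $C2^q\tau/\nu_j\le C/\nu_j$. By (4.3), $|h(r')-h(r)|\le C/\nu_j$.

The arguments of $y'$ and $f(p)$ differ by at most $C\tau/r\le C/\nu_j$. Also, $\rho(r)$ and $\rho(r')$ are at most $C/j\le C/\nu_j$. Since $\tau>8^{-j-1}$, the point $p':=\Psi(y')$ satisfies $|p'-p|\le C/\nu_j\le Cm(\tau)$.

*Case 3: $r=0$ or $\tau\ge2^{-j-\nu_j/2}$.* Here $r\le\tau^{2/3}$. Let

$$
J:=[\,|y|+\theta\tau/4,\ |y|+\theta\tau/2\,],
$$

and define $j'$ by $2^{-j'-1}<\min J\le2^{-j'}$. The length of $J$ is at least $c2^{-j'-\nu_{j'}/2}$. Indeed, $\min J\le6\tau$ if $\tau\ge r/4$, and $|j'-j|\le1$ otherwise. Thus $J$ contains an interval $[b,b+2^{-q}]$ with $b\in2^{-q}\mathbb Z$ and $q\le j'+\nu_{j'}/2+C$.

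Between $b$ and $b+2^{-q}/3$, each summand $1-\cos(2\pi2^lr)$ with $l\ge q$ goes from $0$ to $3/2$. There are at least $\nu_{j'}/2-C$ such summands in $h_{j'}$, and the others change by at most $C$ in total. By (4.3),

$$
h(b+2^{-q}/3)-h(b)\ge15/2-C/\nu_{j'}>2\pi.
$$

Write $y=|y|e^{i\alpha}$ and choose $r'\in J$ with $\alpha+h(r')\equiv\varphi\pmod{2\pi}$. The point $p':=\cosh(\rho(r')+i\varphi)$ satisfies $f(p')=r'e^{i\alpha}$, which is within $\theta\tau/2$ of $y$. Moreover,

$$
|p'-p|\le C(\rho(r)+\rho(r'))\le C/|\ln\tau|\le Cm(\tau).\qquad∎
$$

### 4.2. Mappings without the boundary condition

**Theorem 4.2.** *Suppose that (1.3) fails and $m(\tau)\ge c|\ln\tau|^{-2}$ near $0$. Then there is a $C^\infty$ mapping which is approximately open with gauge $m$ on a neighbourhood of $0$, but is not open at $0$.*

*Proof.* We construct a mapping which vanishes on a segment and omits the points $y_j:=e^{-2\pi j}$. In the $j$th of a sequence of strips, it winds rapidly around $y_j$. Moving along the strip brings its values towards $y_j$ at the speed prescribed by $m$. The failure of (1.3) keeps them from arriving.

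Let $\Lambda:=\mathbb Z+i\mathbb Z$, $\Lambda_j:=j+i\mathbb Z$ and $\mathcal E(\zeta):=e^{-2\pi\zeta}$. We first construct a mapping $g(\xi,\sigma)$, for $|\xi|\le2$ and $\sigma\ge3/5$, with values in $\mathbb C\setminus\Lambda$.

**Step 1. Auxiliary functions.** Fix $C^\infty$ functions with the following properties:

- $\Phi$ is even, $\Phi'(s)>0$ for $s>0$, $\Phi(s)=\exp(-|s|^{-1/2})$ for $0<|s|\le1/10$, $\Phi(1/5)=0.8$ and $\Phi(2/5)=0.9$;
- $\psi$ is odd and nondecreasing, $\psi(s)=s$ for $|s|\le1/10$, and $\psi(s)=1$ for $s\ge1/5$;
- $0\le\chi\le1$, $\chi(s)=1$ for $|s|\le1/10$, and $\chi(s)=0$ for $|s|\ge1/5$;
- $0\le\omega\le1$, $\omega(u)=1$ for $u\le0.8$, and $\omega(u)=0$ for $u\ge0.85$.

Choose a smooth curve $\gamma:[2/5,3/5]\to\mathbb C\setminus\Lambda$ with $\gamma'\ne0$, and smooth real functions $a>0$ and $b$, such that

$$
(\gamma,a,b)=\begin{cases}(i\Phi(s),\ \Phi(s),\ 1)&\text{near }s=2/5,\\(1+i\Phi(s-1),\ \Phi(s-1),\ -1)&\text{near }s=3/5.\end{cases}
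$$

Consecutive strips will be joined by

$$
\Gamma(s,t):=\gamma(s)+ia(s)\frac{\gamma'(s)}{|\gamma'(s)|}\int_0^te^{ib(s)t'}\,dt'.
$$

This mapping equals $i\Phi(s)e^{it}$ near $s=2/5$ and $1+i\Phi(s-1)e^{-it}$ near $s=3/5$. At $t=0$, its partial derivatives are nonzero and orthogonal. Hence there are $\varepsilon>0$ and $c_0\in(0,0.1]$ such that $D\Gamma$ is invertible and $d(\Gamma,\Lambda)\ge c_0$ on $[2/5,3/5]\times[0,5\varepsilon]$.

Let $M(L)$ be the average of $m(e^{-L-t})$ against a smooth probability density supported in $0<t<1$. Then

$$
e^{-1}m(e^{-L})\le M(L)\le m(e^{-L}).
$$

On $[1,\infty)$, every derivative of $M$ is bounded, $M(L)\ge cL^{-2}$, and $\int_1^\infty M=\infty$. Choose $L_0\ge1$ so large that

$$
M\le1\text{ on }[L_0,\infty),\qquad e^{-L_0}\le\min\{c_0,\Phi(1/10)\},\qquad e^{-L_0}|\chi'|\le|\Phi'|/2.
$$

For $j\ge1$ and $|\xi|\le2$, the divergence of the integral allows us to define a *finite* number $L_j(\xi)$ by

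$$
\int_{L_0}^{L_j(\xi)}M(2\pi j+L)\,dL=\xi+2. \tag{4.4}
$$

Put $\lambda_j:=e^{-L_j}>0$. Since $L_j'=1/M(2\pi j+L_j)$,

$$
\lambda_j\le-\lambda_j'\le C\lambda_j(j+L_j)^2,\qquad|\lambda_j^{(l)}|\le C_l\lambda_j(j+L_j)^{C_l}. \tag{4.5}
$$

**Step 2. Construction.** On the strip $T_j:=\{|\xi|\le2,\ |\sigma-j|\le2/5\}$, write $s:=\sigma-j$ and set

$$
u:=\Phi(s)+\chi(s)\lambda_j(\xi),\qquad w:=(\xi+3)\psi(s),\qquad\ell:=j+|\ln u|,
$$

$$
g:=j+iu\exp\big(iw(\varepsilon+\omega(u)\ell^5)\big).
$$

By the choice of $L_0$, we have $\max\{\Phi(s),\lambda_j(\xi)\}\le u\le0.9$. Between the strips, set

$$
g(\xi,j+s):=j+\Gamma(s,\varepsilon(\xi+3))\qquad(2/5\le s\le3/5).
$$

The formulas agree near the common boundaries. For $|\xi|<2$ and $|\eta|<1$, define

$$
f(\xi,\eta):=\mathcal E\big(g(\xi,|\eta|^{-1/2})\big)\quad(\eta\ne0),\qquad f(\xi,0):=0.
$$

By symmetry, it suffices to consider $\eta\ge0$. We identify $(\xi,\eta)$ with $(\xi,\sigma)$, where $\sigma=\eta^{-1/2}\in(1,\infty]$.

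We have $d(g,\Lambda_j)\ge\min\{u,0.1\}$ in $T_j$, and $d(g,\Lambda_j)\ge c_0$ outside $T_j$. In particular,

$$
d(g(\xi,\sigma),\Lambda_j)\ge\lambda_j(\xi)>0\quad\text{for all }\xi,\sigma\text{ and }j\ge1. \tag{4.6}
$$

So $f$ omits every $y_j$, $j\ge1$, and is not open at $0$.

Let $\Delta(v)$ be the distance from $v$ to $\{0\}\cup\{y_j\mid j\in\mathbb Z\}$. The exponential function satisfies

$$
|\mathcal E(\zeta)-y_j|\asymp\max\{|\mathcal E(\zeta)|,y_j\}\min\{1,d(\zeta,\Lambda_j)\},\qquad\Delta(\mathcal E(\zeta))\asymp|\mathcal E(\zeta)|\,d(\zeta,\Lambda).
$$

Since $|f|\asymp e^{-2\pi\sigma}$, it follows that

$$
|f-y_j|\asymp\Delta(f)\asymp y_ju\ \text{ in }T_j,\qquad|f-y_j|\ge ce^{-2\pi\min\{\sigma,j\}}\ \text{ outside }T_j. \tag{4.7}
$$

We shall need the following consequence:

$$
|\eta-j^{-2}|\le C\,\big|\ln|f(\xi,\eta)-y_j|\big|^{-2}\quad\text{if }|f(\xi,\eta)-y_j|\le1/2. \tag{4.8}
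$$

Indeed, in $T_j$ the inequality $\Phi(s)\le u$ gives $|s|\le C(1+|\ln u|)^{-2}$. Hence $|\eta-j^{-2}|\le Cj^{-3}|s|\le C\ell^{-2}$. Outside $T_j$, we use $|\eta-j^{-2}|\le\min\{\sigma,j\}^{-2}$. In both cases, (4.7) gives (4.8).

**Step 3. Derivatives.** For $0<t\le u$ and $A>0$, we have $t(j+|\ln t|)^A\le C_Au\ell^A$. Together with (4.5) and the formula for $\Phi$, this gives, in $T_j$ and in the variables $(\xi,\sigma)$,

$$
|Du|\le Cu\ell^3,\qquad|D^lu|\le C_lu\ell^{C_l}.
$$

Hence $|D^l(g-j)|\le C_lu\ell^{C_l}\le C_lj^{C_l}$. Between the strips, the derivatives of $g$ are bounded independently of $j$. Therefore every derivative of $f$ in $(\xi,\eta)$ is $O(\sigma^{C}e^{-2\pi\sigma})$, with $C$ depending on its order. Thus $f$ is $C^\infty$, including along $\eta=0$.

Next, in $T_j$,

$$
u_sw_\xi-u_\xi w_s=u_s\psi-\chi\lambda_j'(\xi+3)\psi'\ge cu.
$$

For $|s|\le1/10$, the two terms are at least $\Phi$ and $\lambda_j$, respectively. For $|s|\ge1/10$, the first is bounded away from zero and the second is nonnegative. So $H:=(\ln u,w)$ satisfies $|\det DH|\ge c$ and $\|DH\|\le C\ell^3$, whence

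$$
\|(DH)^{-1}\|\le C\ell^3. \tag{4.9}
$$

The factor $\varepsilon+\omega(u)\ell^5$ is at least $\varepsilon$, and its derivative with respect to $\ln u$ is $O(\ell^5)$. It follows that $\|(Dg)^{-1}\|\le C\ell^8/u$ in $T_j$. Between the strips, $\|(Dg)^{-1}\|\le C$. Using (4.7) and $|d\eta/d\sigma|\le2$, we obtain

$$
\|(Df)^{-1}\|\le C\Delta(f)^{-2}\qquad(\eta\ne0). \tag{4.10}
$$

**Step 4. Approximate openness.** Let $W:=\{|\xi|<1,\ |\eta|<\eta_0\}$ with $\eta_0$ small. Take $p=(\xi,\eta)\in W$ with $\eta\ge0$, put $v:=f(p)$, and let $|y-v|<\tau$ with $\tau$ small.

Suppose first that $\tau\le\Delta(v)^4$. On the segment $[v,y]$ we have $\Delta\ge\Delta(v)/2$. By (4.10), its lift through $f$ starting at $p$ has length at most $C\tau\Delta(v)^{-2}\le C\sqrt\tau$. The lift cannot approach the boundary of the rectangle, nor the line $\eta=0$, where $f$ vanishes. So it exists over the whole segment, and its endpoint satisfies (4.1).

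Now let $\tau>\Delta(v)^4$. Choose the sign in $y':=y\pm i\theta\tau/2$ so that $|\operatorname{Im}y'|\ge\theta\tau/2$. Then

$$
|y'-v|<2\tau,\qquad\theta\tau/2\le\Delta(y')\le3\tau^{1/4}.
$$

Write $y'=\mathcal E(j+\zeta)$ with $j\in\mathbb Z$ and $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le1/2$. The integer $j$ is large because $y'$ is small. Put $u':=|\zeta|\in(0,0.8)$ and $t_1:=y_ju'$. Then $t_1\asymp\Delta(y')\asymp|y'-y_j|$, so

$$
c\tau\le t_1\le C\tau^{1/4},\qquad|v-y_j|\le C\tau^{1/4}. \tag{4.11}
$$

We reach a preimage of $y'$ in three moves.

*(a) Along the strip.* We find $\xi'$ with $\lambda_j(\xi')\le u'$ and $|\xi'-\xi|\le Cm(\tau)$. If $\lambda_j(\xi)\le u'$, take $\xi':=\xi$.

Otherwise, put $t_2:=y_j\lambda_j(\xi)>t_1$. The set $\mathcal E(B(j,\lambda_j(\xi)))$ contains a disc of radius $c(t_2-t_1)$ about $y'$. It does not contain $v$, by (4.6) or because $v=0$. Hence $t_2-t_1\le C\tau$. By concavity of $m$ and (4.11),

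$$
\int_{L_j(\xi)}^{|\ln u'|}M(2\pi j+L)\,dL\le\int_{t_1}^{t_2}\frac{m(t)}t\,dt\le(t_2-t_1)\frac{m(t_1)}{t_1}\le Cm(\tau).
$$

Let $\xi'$ be $\xi$ plus the integral on the left. Then $|\xi'|\le3/2$ for small $\tau$, and (4.4) gives $\lambda_j(\xi')=u'$.

*(b) Across the strips.* On the segment $\{\xi'\}\times[j,j+2/5]$ of $T_j$, the function $u$ runs from $\lambda_j(\xi')$ to $0.9$. So $u=u'$ at some point $q=(\xi',\eta')$ of $T_j$. By (4.7) and (4.11), $|f(q)-y_j|\le C\tau^{1/4}$. Applying (4.8) to $p$ and $q$ gives $|\eta'-\eta|\le C|\ln\tau|^{-2}$.

*(c) Along a level curve.* Starting at $q$, follow the vector field $(DH)^{-1}(0,1)$. It keeps $u=u'$ and increases $w$ at unit rate. Along this path, $\ell=j+|\ln u'|\asymp|\ln\tau|$ is constant and $\omega(u)=1$. Therefore $g-j$ describes the whole circle of radius $u'$ within time $2\pi\ell^{-5}$.

By (4.9), the path has length at most $C\ell^{-2}$ during this time. It stays in $T_j$, because $|\xi'|\le3/2$ and $u=0.9$ on the sides $|s|=2/5$. It thus passes through a point $p'$ where $g=j+\zeta$, that is, $f(p')=y'$.

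Altogether,

$$
|p'-p|\le C\big(m(\tau)+|\ln\tau|^{-2}\big)\le Cm(\tau),
$$

which proves (4.1). Finally, we extend $f$ to the plane by multiplying it by a smooth cutoff equal to $1$ near $\overline W$. ∎

### 4.3. Exact criteria

Proposition 2.2, Corollary 3.4 and Theorems 4.1 and 4.2 together answer the question posed in the introduction.

**Theorem 4.3.** *Let $n\ge2$, $\theta\in(0,1)$, and let $m$ be a gauge.*

(i) *Suppose that $m(\tau)\ge c|\ln\tau|^{-2}$ near $0$. Approximate openness near $\bar x$ with gauge $m$ implies regularity at $\bar x$ for all $C^\infty$ mappings, or equivalently for all continuous mappings, if and only if (1.3) holds.*

(ii) *Approximate openness on $W$ with gauge $m$, together with (1.4), implies regularity at $\bar x$:*

- *for all $C^k$ mappings, where $2\le k<\infty$ is fixed, or for all piecewise $C^2$ mappings, if and only if $\liminf_{\tau\downarrow0}m(\tau)|\ln\tau|=0$;*
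- *for all $C^\infty$ mappings if and only if $\liminf_{\tau\downarrow0}m(\tau)|\ln\tau|<\infty$;*
- *for all Gevrey mappings if and only if $\liminf_{\tau\downarrow0}m(\tau)\ln|\ln\tau|=0$.*

*These equivalences remain true with openness at $\bar x$ in place of regularity.*

*Remark 4.4.* 1. None of the criteria depends on $\theta$ or $n$. The lower bound in part (i) is mild: adding $|\ln\tau|^{-2}$ to a gauge near $0$ affects neither (1.3) nor the conditions in part (ii).

2. Some lower bound is needed in part (i). If $f$ is $C^2$ and $Df(\bar x)$ is singular, then $f(B(\bar x,r))$ lies within $Cr^2$ of a hyperplane through $f(\bar x)$. In that case (1.1) forces $m(\tau)\ge c\sqrt\tau$. Thus a gauge with $\liminf m(\tau)/\sqrt\tau=0$ guarantees regularity of $C^2$ mappings, even if it violates (1.3).

## 5. Variational inequalities

The piecewise smooth case of Corollary 3.4 applies to the set-valued mapping $F:=\phi+N_K$. Here $\phi:\mathbb R^n\to\mathbb R^n$ is $C^2$, $K$ is a nonempty convex polyhedron, and $N_K$ is its normal cone mapping. This includes complementarity problems and Karush–Kuhn–Tucker systems with sufficiently smooth data.

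**Theorem 5.1.** *Let $U$ be bounded and open, $\bar x\in U$ and $\bar y\in F(\bar x)\setminus F(\operatorname{bd}U)$. Suppose that*

$$
d\big(y,F(B(x,m(\tau)))\big)<\theta\tau\quad\text{whenever }x\in U,\ d(y,F(x))<\tau<\tau_0.
$$

*Then there are $C,\tau_1>0$ such that*

$$
d(x,F^{-1}(y))\le Cm(\tau)|\ln\tau|
$$

*for all $x\in U$ and all $y$ near $\bar y$ with $d(y,F(x))<\tau<\tau_1$.*

*Proof.* Let $P$ be the projection onto $K$, and consider Robinson's normal map [13]

$$
f(w):=\phi(Pw)+w-Pw.
$$

It is piecewise $C^2$ because $P$ is piecewise affine. The mapping $w\mapsto(Pw,f(w))$ is a bijection of $\mathbb R^n$ onto the graph of $F$, with inverse $(x,v)\mapsto x+v-\phi(x)$.

The set $W:=\{w\mid Pw\in U,\ |f(w)-\bar y|<1\}$ is therefore bounded and open. It contains a preimage of $\bar y$, and $\bar y\notin f(\operatorname{bd}W)$.

A step provided by the hypothesis changes $x$ by less than $m(\tau)$ and $v$ by less than $2\tau$. It thus changes $w$ by less than $Cm(\tau)$. Hence $f$ is approximately open on $W$ with gauge $Cm$. The conclusion follows from Corollary 3.4(i), since $P$ is nonexpansive. ∎

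## 6. Concluding remarks

The summability condition of the induction theorem is sharp for smooth mappings in general. For square systems without solutions on the boundary, it gives way to the weaker conditions of Theorem 4.3. We leave the following questions open.

1) In Corollary 3.4(i), smoothness beyond Lipschitz continuity serves only to bound the number of preimages of almost every point. What is the exact condition on $m$ for $C^1$ or Lipschitz mappings satisfying (1.4)?

2) The counting argument does not apply to underdetermined systems. Is (1.3) necessary for smooth mappings $\mathbb R^p\to\mathbb R^n$ with $p>n\ge2$ and compact solution sets?

3) The thresholds obtained here reflect rates of polynomial approximation. What are the thresholds for the classes between Gevrey and analytic, in particular the quasianalytic ones?
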